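\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm E}
\newcommand{\PP}{\mathrm P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathrm F}
\newcommand{\K}{\mathsf K}
\newcommand{\one}{\mathbf 1}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{\bfseries Estimating Quantile Peer Effects\\ from Two Unreliable Names per Person}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Network surveys miss true links and record false ones. We show that, in the quantile social autoregressive model, the peer effect can be recovered without recovering the network. Each respondent names two people from a circle of bounded size that contains her peers. The names may be false, and an unknown rule may select them according to outcomes. They must have a non-vanishing chance of being the two peers who determine the quantile. For bounded, continuously distributed types, we construct an estimator that is consistent on a single network, allows reciprocity and clustering, and uses neither degrees nor error rates. It requires a covariate that is related to the system only through the respondent's own type, and this relation must have infinite rank. The rank condition is necessary, and convergence can be logarithmically slow for every estimator. The linear-in-means model is not identified from such data. On directed tree-like networks with an order-statistic norm and exogenous naming, one name suffices and no covariate is needed. There, with $n$ respondents, degrees of order $d$ and a fixed number of names, the minimax mean squared error has order $\min(1,d^{7/2}/n)$.
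\end{abstract}

\section{INTRODUCTION}

\subsection{Background and Related Literature}

A model of peer effects specifies a social norm, the summary of peer outcomes to which an individual reacts. The linear-in-means (LIM) model uses the average \citep{Manski,BDF}. Recent alternatives use a power mean \citep{BRUZ} or the ranked peer outcomes \citep{Hou,HHS}. In the quantile social autoregressive (QSAR) model of \citet{WHLT}, the norm is a single peer quantile whose level is unknown.

The estimators in these papers take the network as observed. In practice it rarely is. Surveys cap the number of friends one may list \citep{Griffith}, and a listed friend need not be a source of influence. Nor need the errors be random, since a student may prefer to name successful classmates. \citet{WHLT} count robustness to noisy links among the advantages of a quantile over a mean, but their theory assumes correct links. This paper asks how far that robustness goes.

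The corrections for mismeasured networks that we know of concern linear models, and each needs further information. \citet{CL} and \citet{BH} use a model of the network distribution. \citet{LQT24} require the errors to be asymptotically few. \citet{LQT26} allow fixed error rates, with exogenous misclassification and either two network measures or an unsymmetrized one. \citet{HL26} and \citet{LPW} exploit structure, such as low rank, in the latent network, and the latter paper also treats endogenous errors. Methods that dispense with links use many comparable groups \citep{LQT23} or a panel \citep{PRS}. To our knowledge, no earlier result recovers the endogenous effect from one cross-section in which most links are missing, most reported links are false, the errors depend on outcomes, and the network is not modelled.

\subsection{Novelty, Challenges, and Contributions}

Our starting point is that a quantile is computed from at most two peers, however many peers there are. We call them the \emph{pivotal} peers. A short and unreliable list therefore reveals the norm exactly for some respondents. The difficulty is that we do not know which respondents these are, or how many. The remaining reports can create associations of either sign, and all outcomes are determined simultaneously. We obtain three results.

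First, Theorem~\ref{thm:main} gives a consistent estimator of the peer coefficient from two names per respondent, with a finite-sample error bound. Peers and names must lie in circles of bounded size and limited overlap, and types must be bounded with bounded conditional densities. The names must have a non-vanishing chance of being pivotal. One covariate must act as a smooth proxy, of infinite rank, for the respondent's own type. The network and the naming rule are otherwise unrestricted, and no mixing condition is imposed. Corollary~\ref{cor:z} recovers the quantile level under additional conditions on the degrees.

Second, Theorem~\ref{thm:conv} marks the limits of this result. For every proxy of finite rank, some admissible naming rule makes the data uninformative about the coefficient. With a Gaussian proxy, no estimator has a polynomial rate. If the quantile is replaced by the mean and degrees are unrecorded, no fixed number of names suffices, even when all of them are true.

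Third, Theorem~\ref{thm:rate} finds the minimax rate on directed tree-like networks with an order-statistic norm and exogenous naming. With a fixed number of names and degrees of order $d$, it is $d^{7/4}/\sqrt n$. Estimation is thus root-$n$ for bounded degrees, and uniformly consistent if and only if $d=o(n^{2/7})$. The cost of growing degrees in a fully observed LIM model is studied by \citet{HL24}.

Several ingredients come from elsewhere. \citet{AnHu} observed that a positive probability of truthful reporting turns a measurement error problem into an integral equation of the second kind. We use the same structure, but here the unknown parameter is the \emph{location} of the truthful component. Our proxy condition is an exclusion restriction like those of \citet{HS}. Our criterion is related to kernel canonical correlation \citep{BJ}, and its error bound uses the effective dimension of \citet{CDV}. The moment condition behind Theorem~\ref{thm:rate} follows the logic of local instrumental variables \citep{HV}.

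\subsection{Organization}

Section 2 describes the model and two sampling designs. Section 3 constructs the estimators, Section 4 states the results, and Section 5 concludes. All proofs are in the supplementary Sections S1--S4.

\section{QSAR Model with Unreliable Names}

\subsection{Notation and Model}

Each node $j$ of a finite population has a nonrandom set $\mathcal A_j\not\ni j$ of $d_j$ peers. Their ordered outcomes are $Y_{j,(1)}\le\dots\le Y_{j,(d_j)}$. Fix $z_0\in(0,1)$. For $d_j\ge2$, write $1+(d_j-1)z_0=k_j+\alpha_j$ with $k_j$ an integer and $\alpha_j\in[0,1)$. The norm of \citet{WHLT} is
\[
Y_j^\dagger=(1-\alpha_j)Y_{j,(k_j)}+\alpha_jY_{j,(k_j+1)} ,
\]
and the pivotal peers are those of ranks $k_j$ and $k_j+1$. We let $Y_j^\dagger$ be the single peer's outcome if $d_j=1$, and zero if $d_j=0$. Outcomes solve
\begin{equation}\label{eq:model}
Y_j=\lambda_0Y_j^\dagger+Z_j^\top\gamma_0+U_j,\qquad 0<|\lambda_0|<1 .
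\end{equation}
Here $Z_j\in\R^p$ collects fixed regressors, and $U_j$ is an unobserved random \emph{type}. The leading case is $U_j=X_j^\top\beta_0+\varepsilon_j$ with random regressors $X_j$. Because the norm is $1$-Lipschitz for $\|\cdot\|_\infty$, the solution exists and is unique \citep[Section 4.1]{WHLT}.

For operators, $\|\cdot\|$ denotes the operator norm and $\|\cdot\|_\F$ the Hilbert--Schmidt norm.

\subsection{Two Sampling Designs}

\noindent\textbf{General design.} Nodes $1,\dots,n$ are respondents, and they may make up the whole population. Respondent $i$ names two distinct other nodes, whose outcomes are $W_{i1}\le W_{i2}$. The data are
\[
(Y_i,X_i,Z_i,W_{i1},W_{i2}),\qquad i=1,\dots,n,
\]
where $X_i$ is a random covariate vector. We do not observe $\mathcal A_i$, $d_i$, or whether a name belongs to a peer.

\medskip
\noindent\textbf{Tree design.} The data are $n$ independent copies of $(Y,W_1,\dots,W_m)$, the outcomes of a respondent and of $m$ distinct named people. The respondent has $N$ peers, and
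\begin{equation}\label{eq:tree}
Y=\lambda_0Y_{(k)}+U,
\end{equation}
where $Y_{(k)}$ is the $k$th smallest peer outcome. A naming plan states, for each of the $m$ names, whether it is false and otherwise which peer it designates. The triple $(N,k,\text{plan})$ has an unknown joint law. The outcomes of peers and of falsely named people are independent draws from an unknown law $F$. These outcomes, the triple and $U$ are mutually independent, and in equilibrium $Y\sim F$. This describes a small survey of a large directed network without short cycles. The norm in \eqref{eq:tree} equals $Y^\dagger$ when $k=1+(N-1)z_0$.

\section{Criteria and Estimation Algorithms}

\subsection{A Spectral Criterion for the General Design}

Let $\Theta=\{\theta=(c_1,c_2,\gamma):|c_1|\le1,\ |c_2|\le1,\ \|\gamma\|\le M\}$, where $M$ bounds $\|\gamma_0\|$. Define the residual
\[
V_i(\theta)=Y_i-c_1W_{i1}-c_2W_{i2}-Z_i^\top\gamma .
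\]
Let $\alpha(d)$ be the fractional part of $(d-1)z_0$, and put $\theta_d=(\lambda_0\{1-\alpha(d)\},\lambda_0\alpha(d),\gamma_0)$. If a respondent of degree $d$ names her pivotal peers, then $V_i(\theta_d)=U_i$. Every $\theta_d$ has $c_1+c_2=\lambda_0$.

The idea is as follows. At $\theta_d$, the transition from type to residual has a component that copies the type exactly. If $c_1+c_2\ne\lambda_0$, the transition always blurs the type, so it transmits only boundedly many features well. We therefore count the features of $X_i$ that a residual transmits about as well as any competing residual does.

Let $\mathcal H$ be the reproducing kernel Hilbert space of the kernel $e^{-\|x-x'\|}$. Put $h=1/\lceil n^{1/4}\rceil$ and $I_b=[bh,(b+1)h)$ for $b\in\mathbb Z$.

\medskip
\noindent\textbf{Algorithm 1 (Spectral estimator).}
\begin{enumerate}
\item For each $\theta$, define $\wh C_\theta:\mathcal H\to\ell^2(\mathbb Z)$ and $A_\theta=\wh C_\theta^*\wh C_\theta$ by
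\[
(\wh C_\theta v)_b=\frac1{n\sqrt h}\sum_{i=1}^nv(X_i)\one\{V_i(\theta)\in I_b\}.
\]
\item Compute $S(\theta)=\min_{\theta'\in\Theta}\tr\{A_\theta(A_\theta+A_{\theta'}+h^2I)^{-1}\}$.
\item Take any maximizer $\wh\theta$ of $S$, and return $\wh\lambda=\wh c_1+\wh c_2$.
\end{enumerate}
Both extrema are attained because $\wh C_\theta$ takes finitely many values. The traces can be computed from the Gram matrix of $X_1,\dots,X_n$.

\subsection{A Moment Condition for the Tree Design}

Only the first name is used. Let $\mu_1(v)=\E(Y\mid W_1=v)$ and $\mu_2(v)=\E(Y^2/2\mid W_1=v)$.

\begin{proposition}\label{prop:id}
In the tree design, let $Y$ and $U$ have finite variance. Then $\mu_1$ and $\mu_2$ have locally Lipschitz versions, and for almost every $v$,
\begin{equation}\label{eq:id}
\mu_1'(v)=\lambda_0w(v),\qquad \mu_2'(v)=(\lambda_0v+\E U)\,\mu_1'(v),
\end{equation}
where $w(v)=\E\big[\one\{\text{first name true}\}\binom{N-1}{k-1}F(v)^{k-1}\{1-F(v)\}^{N-k}\big]$.
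\end{proposition}

The named person moves $Y$ only when her outcome is the norm. Hence degrees, ranks and error rates all cancel from $\mu_2'/\mu_1'$, which is a line of slope $\lambda_0$. If $k=1+(N-1)z_0$, $N\ge2$, $F$ is continuous and true names have positive probability, then $w$ peaks exactly where $F(v)=z_0$. This identifies $z_0$ as well.

\medskip
\noindent\textbf{Algorithm 2 (One-name estimator).} The input $d$ is the order of magnitude of the degrees. Put $\tau=d^{-1/2}$ and $\psi_j(x)=x^j(1-|x|)_+$.
\begin{enumerate}
\item Among respondents with $W_{i1}\in[-3,3]$, let $i(v)$ be the one whose $W_{i1}$ is nearest to $v$. For $r=1,2$, set $\wh\mu_r(v)=Y_{i(v)}^r/r$, or zero if there is no such respondent.
\item For $t\in\tau\mathbb Z\cap[-1,1]$ and $j=0,1,2$, compute
\[
\wh J_{rj}(t)=-\int\wh\mu_r(v)\,\frac{\partial}{\partial v}\psi_j\Big(\frac{v-t}\tau\Big)dv,\qquad
\wh\Delta(t)=\wh J_{10}\wh J_{12}-\wh J_{11}^2 .
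\]
\item At a maximizer $\wh t$ of $\wh\Delta$, return $\widetilde\lambda=(\wh J_{10}\wh J_{21}-\wh J_{11}\wh J_{20})/(\tau\wh\Delta)$, truncated to $[-1,1]$. Return zero if $\wh\Delta(\wh t)\le0$.
\end{enumerate}

\section{Theoretical Results}

\subsection{Consistency on an Unobserved Network}

Throughout, $M\ge2$ is an integer and $f$ is an unknown probability density supported in $[-M,M]$.

\begin{assumption}[Social Circles]\label{a:net}
Each respondent has a nonrandom set $\mathcal C_i\not\ni i$ that contains her peers and both names, with $2\le d_i\le|\mathcal C_i|\le M$. No node lies in more than $Mn^{1/5}$ of these sets. Also $\|\gamma_0\|\le M$, and $\|Z_j\|\le M$ for all nodes.
\end{assumption}

\begin{assumption}[Types]\label{a:type}
For every node, $|U_j|\le M$, and $U_j$ has a conditional density at most $M$ given all other types. For respondents, this conditional density is also at most $Mf$.
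\end{assumption}

\begin{assumption}[Proxy]\label{a:proxy}
Given all types and names, $X_1,\dots,X_n$ are independent and $X_i\sim K(\cdot\mid U_i)$, for an unknown Markov kernel $K$. For every measurable $|\phi|\le1$, the map $u\mapsto f(u)\int\phi\,dK(\cdot\mid u)$ is $M$-Lipschitz on $\R$.
\end{assumption}

\begin{assumption}[Occasionally Pivotal Names]\label{a:hit}
Let $H_i$ be the event that $i$ names her two pivotal peers. There are $\pi_i\in[0,1]$ with $\sum_i\pi_i\ge n/M$ such that, for every interval $B$, the vector $(\one\{H_i,\ U_i\in B\})_{i\le n}$ stochastically dominates independent Bernoulli variables with means $\pi_i\int_Bf$.
\end{assumption}

The circles need not be known. Assumption~\ref{a:net} permits reciprocity, cliques and growing in-degrees. Assumption~\ref{a:proxy} is the exclusion restriction: names may depend on all outcomes, but on the $X_i$ only through the types.

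For Assumption~\ref{a:hit}, suppose that the respondents' conditional densities are at least $cf$ for some $c>0$. Suppose also that names are independent across respondents given the types, and that $H_i$ has conditional probability at least $\pi>0$. Sequential coupling then gives the assumption with $\pi_i=c\pi$. The requirement on names is met, for example, when peers are classmates and the analyst simply draws two names from the class roster.

The \emph{rank} of the proxy is the dimension, in $L^2(f)$, of
\[
\mathcal G=\Big\{u\mapsto\int\phi\,dK(\cdot\mid u):\ \phi\text{ bounded and measurable}\Big\}.
\]

\begin{example}[A random regressor]\label{ex:reg}
Let all types be independent and bounded, with uniformly bounded densities. For respondents, let $U_i=X_i^\top\beta_0+\varepsilon_i$ with $(X_i,\varepsilon_i)$ i.i.d., bounded and independent of the other nodes' types. Let $\varepsilon_i$ be independent of $X_i$, with a density $f_\varepsilon$ that is Lipschitz on $\R$. If names depend only on outcomes and on independent randomization, Assumptions~\ref{a:type} and~\ref{a:proxy} hold for large $M$. The functions $fg$, $g\in\mathcal G$, are the convolutions of $f_\varepsilon$ with the measures $\E\{\phi(X_i);X_i^\top\beta_0\in\cdot\}$. This convolution is injective, since the Fourier transforms are entire. So the rank is infinite exactly when $X_i^\top\beta_0$ has infinite support.
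\end{example}

\begin{example}[Correlated types]
The types may be dependent, through homophily or shared environments, subject to the density bounds above. Assumption~\ref{a:proxy} then asks for a measurement of the type, such as $X_i=U_i+\eta_i$ with independent Gaussian noise. An exogenous regressor combined with correlated errors does not in general qualify.
\end{example}

Define $\K:\mathcal H\to L^2[-M,M]$ by $(\K v)(u)=f(u)\int v\,dK(\cdot\mid u)$. If $\sigma_1,\sigma_2,\dots$ are its singular values, its effective dimension is
\[
\mathcal N(h)=\sum_r\frac{\sigma_r^2}{\sigma_r^2+h^2}.
\]

\begin{theorem}[Two names suffice]\label{thm:main}
Under Assumptions~\ref{a:net}--\ref{a:hit} there is a constant $C$, depending only on $(M,p,\lambda_0,z_0)$, such that with probability at least $1-C/n$,
\[
|\wh\lambda-\lambda_0|\le C/\mathcal N(h).
\]
If $(f,K)$ is fixed and has infinite rank, then $\mathcal N(h)\to\infty$. Hence $\wh\lambda\to\lambda_0$ in probability, uniformly over the networks, type distributions and naming rules that satisfy the assumptions.
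\end{theorem}

The proof is in Section S1. The estimator does not use $f$, $K$, $z_0$ or the $\pi_i$.

The bound can be polynomial. In Example~\ref{ex:reg}, let $X_i$ be uniform on $[0,1]$, $\beta_0=1$ and $f_\varepsilon(e)=(1-|e|)_+$, so that $\mathcal H$ is the Sobolev space $H^1(\R)$. If $g$ is a combination of $r$ disjoint smooth bumps of width $1/r$ in $[0,1]$, then $\|\K g''\|_2\ge\|g\|_2\ge cr^{-3}\|g''\|_{\mathcal H}$. Thus $\sigma_r\ge cr^{-3}$, and the error is $O_p(n^{-1/12})$.

Call a degree $d$ \emph{well reported} if $\sum_{i:d_i=d}\pi_i\ge n/M^2$. At least one degree always is.

\begin{corollary}[The quantile level]\label{cor:z}
Let Assumptions~\ref{a:net}--\ref{a:hit} hold with $M$ known and with a fixed proxy of infinite rank. Suppose that the set $\mathcal D$ of respondents' degrees is fixed, that each of its elements is well reported, and that $\gcd\{d-1:d\in\mathcal D\}=1$. If degrees are recorded, $z_0$ has a consistent estimator. If they are not, there is an estimator that is consistent at every irrational $z_0$.
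\end{corollary}

This corollary reads $z_0$ from the interpolation weights, so it depends on the exact form of $Y^\dagger$. Theorem~\ref{thm:main} is less dependent on that form. If each person follows one order statistic, of any fixed individual rank, its proof applies with a single name and $c_2=0$.

\medskip
\noindent\textbf{Remark (Gaussian types).} Identification also holds in the Gaussian case, which Assumption~\ref{a:type} excludes. Let $Z_j=0$ and let $(X_j,U_j)$ be i.i.d.\ nondegenerate bivariate normal. Write $X_i=a+bU_i+\eta_i$, with $b\ne0$ and $\eta_i\sim N(0,s^2)$ independent of types and names. Put $L_w=w_0Y_i+w_1W_{i1}+w_2W_{i2}$. Lemma~\ref{lem:ac} below does not use boundedness of the types, and together with the Riemann--Lebesgue lemma it gives
\[
e^{t^2s^2/2}\,\big|\E e^{\mathrm it(X_i-L_w)}\big|\to\PP(bU_i=L_w)\qquad(t\to\infty).
\]
If $\PP(H_i)>0$, the limit is positive for some $w$. These $w$ are the ones at which the observable characteristic function decays most slowly, and each of them satisfies $\lambda_0=-(w_1+w_2)/w_0$.

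\subsection{Limits of Identification}

\begin{theorem}[Converses]\label{thm:conv}
Consider the general design.
\begin{enumerate}
\item[(a)] Let $(f,K)$ satisfy the Lipschitz condition in Assumption~\ref{a:proxy} and have finite rank. For $M$ large enough and every $n$, there are models satisfying Assumptions~\ref{a:net}--\ref{a:hit} with $z_0=1/2$, one for each $\lambda_0\in[1/4,3/4]$, that all give the data the same law.
\item[(b)] Let $f(u)=\frac34(1-u^2)_+$ and $K(\cdot\mid u)=N(u,1)$, a proxy of infinite rank. There are constants $M$ and $C$ and, for large $n$, two models satisfying Assumptions~\ref{a:net}--\ref{a:hit} with $z_0=1/2$ such that the coefficients are $1/2$ and $1/2+(\log n)^{-C}$, while the total variation distance between the data laws tends to zero.
\item[(c)] Replace $Y^\dagger$ by the peer mean, and let each respondent name $m\ge2$ randomly chosen true peers. For every $d>m$ and $\lambda\in(0,1)$, there are two models as in Example~\ref{ex:reg}, with a continuous regressor, whose data have the same law. One has degree $d$ and coefficient $\lambda$. The other has degree $m$ and coefficient $\lambda m/d$.
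\end{enumerate}
\end{theorem}

The proof is in Section S2. By Theorem~\ref{thm:main} and part (a), a given proxy permits consistent estimation for all large $M$ if and only if its rank is infinite. Part (c) is elementary, and it shows that the form of the norm is what makes Theorem~\ref{thm:main} possible.

\subsection{The Minimax Rate in the Tree Design}

\begin{assumption}[Tree Regularity]\label{a:tree}
Almost surely $d\le N\le Md$ and $|k-Nz_0|\le M$. The first name is true with probability at least $1/M$. Also $1/M\le|\lambda_0|<1$ and $\E Y^4+\E U^4\le M$. On $[-3,3]$, $F$ has a density with values in $[1/M,M]$, and $F(q)=z_0$ for some $q\in[-1,1]$.
\end{assumption}

Let $\mathcal P_d$ be the class of tree designs with $m$ names that satisfy Assumption~\ref{a:tree} for some $z_0$.

\begin{theorem}[Minimax rate]\label{thm:rate}
Fix $m\ge1$ and a sufficiently large $M$. There are $c,C>0$, depending only on $(m,M)$, such that for all integers $n\ge1$ and $d\ge m$,
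\[
c\min\Big(1,\frac{d^{7/2}}n\Big)\le\inf_{\bar\lambda}\sup_{\mathcal P_d}\E(\bar\lambda-\lambda_0)^2\le\sup_{\mathcal P_d}\E(\widetilde\lambda-\lambda_0)^2\le C\min\Big(1,\frac{d^{7/2}}n\Big).
\]
The infimum is over all estimators.
\end{theorem}

The upper bound is proved in Section S3 and the lower bound in Section S4. The lower bound holds even if $N$, $k$ and $F$ are known, so the unknown frequency of false names is enough to force this rate. Under the mean norm there is no consistent estimator at all. With $F=N(0,1)$, Gaussian types and true names, the pairs $(N,\lambda_0)=(d,1/4)$ and $(2d,1/2)$ give the same data law.

\section{Concluding Remark}

A quantile norm is determined by two people, and under the conditions above this lets two unreliable names stand in for the network. Several questions remain. We have not shown that the rate in Theorem~\ref{thm:main} is optimal, and its constant is not uniform in $(\lambda_0,z_0)$. Theorem~\ref{thm:rate} does not cover interpolated quantiles, reciprocal links or a growing number of names. We have not studied the estimators numerically.

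\bigskip
\begin{center}\bfseries\large SUPPLEMENTARY MATERIAL\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:z}}

Constants in this section depend only on $(M,p,\lambda_0,z_0)$, and we may assume that $n$ is large. All outcomes are bounded in absolute value by $B=(M+M^2)/(1-|\lambda_0|)$. Hence types and residuals occupy $O(1/h)$ bins, and all matrices below are restricted to those bins.

\subsection{Anti-concentration in Equilibrium}

\begin{lemma}\label{lem:ac}
For every node set $\mathcal S$ and Borel set $E\subset\R^{\mathcal S}$,
\[
\PP(Y_{\mathcal S}\in E\mid U_{-\mathcal S})\le(2M)^{|\mathcal S|}\vol(E).
\]
In particular, outcomes have no ties almost surely.
\end{lemma}

\begin{proof}
Fix $U_{-\mathcal S}$ and hold the outcomes in $\mathcal S$ at $y$. By contraction, the remaining equations have a unique solution $\chi(y)$, and
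\[
\|\chi(y)-\chi(y')\|_\infty\le|\lambda_0|\max\{\|y-y'\|_\infty,\|\chi(y)-\chi(y')\|_\infty\}.
\]
So $\chi$ is $1$-Lipschitz. The equations in $\mathcal S$ now give $U_{\mathcal S}=\Phi(Y_{\mathcal S})$ for a map $\Phi$ that is $2$-Lipschitz for $\|\cdot\|_\infty$. Covering $E$ by cubes yields $\vol\Phi(E)\le2^{|\mathcal S|}\vol(E)$. By Assumption~\ref{a:type} and successive conditioning, $U_{\mathcal S}$ has conditional density at most $M^{|\mathcal S|}$.
\end{proof}

\subsection{The Transition from Types to Residuals}

A \emph{configuration} of respondent $i$ is a tuple $\omega=(p_1,p_2,j_1,j_2)$ with $p_1\ne p_2$ in $\mathcal A_i$, $j_1\ne j_2$ in $\mathcal C_i$, and $(j_1,j_2)\ne(p_2,p_1)$. There are at most $M^4$ of them. The pivotal peers and the names, each listed in increasing order of outcome, form one. When that configuration is $\omega$,
\[
V_i(\theta)=U_i+s_i(\theta)+\ell_{i\omega}(\theta)^\top Y,
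\]
where $s_i(\theta)=Z_i^\top(\gamma_0-\gamma)$ and, with $e_j$ the coordinate vectors,
\[
\ell_{i\omega}(\theta)=\lambda_0(1-\alpha_i)e_{p_1}+\lambda_0\alpha_ie_{p_2}-c_1e_{j_1}-c_2e_{j_2}.
\]
Put $\rho(\theta)=\min_{i,\omega}\|\ell_{i\omega}(\theta)\|_1$. Summing the coordinates of $\ell_{i\omega}$ gives
\begin{equation}\label{eq:rho}
|c_1+c_2-\lambda_0|\le\rho(\theta)\le3 .
\end{equation}
For bins $I_a\subset[-M,M]$, let $f_a=\int_{I_a}f$ and $q_a=f_a+h^2$. Define the unobserved matrix
\[
T_\theta(b,a)=\frac{\#\{i:U_i\in I_a,\ V_i(\theta)\in I_b\}}{nq_a}.
\]

\begin{lemma}\label{lem:T}
With probability at least $1-C/n$ the following hold.
\begin{enumerate}
\item[(i)] For all $\theta\in\Theta$, the row and column sums of $T_\theta$ are at most $C$. Moreover $\|T_\theta\|\le C$ and $\|T_\theta\|_\F^2\le C/\rho(\theta)$.
\item[(ii)] For every well-reported $d$, the off-diagonal part of $T_{\theta_d}$ has Hilbert--Schmidt norm at most $C$, and $T_{\theta_d}(a,a)\ge1/C$ whenever $f_a\ge h^2$.
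\end{enumerate}
\end{lemma}

\begin{proof}
We bound the counts over all configurations at once, so that the naming rule plays no part in the upper bounds.

Take an $h$-net of $\Theta$ with $O(h^{-p-2})$ points that contains every $\theta_d$, $2\le d\le M$. Fix a net point $\theta'$ and bins $a,b$. Let $E_i$ be the event that $U_i\in I_a$ and that, for some $\omega$,
\begin{equation}\label{eq:slab}
|(a-b)h+s_i(\theta')+\ell_{i\omega}(\theta')^\top Y|\le C_0h .
\end{equation}
For a suitable $C_0$, the event $E_i$ contains $\{U_i\in I_a,V_i(\theta)\in I_b\}$ for every $\theta$ within $h$ of $\theta'$. Put $r_{i\omega}=\|\ell_{i\omega}(\theta')\|_1+h$ and
\[
t_{i\omega}(b,a)=\frac h{r_{i\omega}}\one\{|(a-b)h+s_i(\theta')|\le(B+C_0)r_{i\omega}\}.
\]
Condition \eqref{eq:slab} confines $Y_{\mathcal C_i}$ to a subset of $[-B,B]^{\mathcal C_i}$ of volume at most $Ct_{i\omega}(b,a)$. Indeed, this subset is empty if the indicator vanishes. Otherwise it lies in a slab of width at most $Ch/\|\ell_{i\omega}\|_1$, and when $\|\ell_{i\omega}\|_1\le h$ we use the whole cube.

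By greedy colouring, split the respondents into at most $Cn^{1/5}$ classes so that, within a class, the sets $\mathcal C_i\cup\{i\}$ are disjoint. Let $\mathcal R$ be a subset of one class. Apply Lemma~\ref{lem:ac} with $\mathcal S=\bigcup_{i\in\mathcal R}\mathcal C_i$, and then apply Assumption~\ref{a:type} to the types $U_i$, $i\in\mathcal R$, which lie outside $\mathcal S$. This gives
\[
\PP\Big(\bigcap_{i\in\mathcal R}E_i\Big)\le\prod_{i\in\mathcal R}\nu_i,\qquad \nu_i=Cq_a\sum_\omega t_{i\omega}(b,a).
\]
Expanding the product over the class, we get $\E\prod_i(1+\one_{E_i})\le\exp(\sum_i\nu_i)$. By Markov's inequality, at most $2\sum_i\nu_i+x$ of its events occur, except with probability $2^{-x}$. Take $x=C\log n$ and a union bound over classes, bins and net points. Since $nq_ah\ge nh^3\ge cn^{1/5}\log n$, we obtain
\begin{equation}\label{eq:entry}
T_\theta(b,a)\le\frac Cn\sum_{i,\omega}t_{i\omega}(b,a)+Ch\qquad\text{for all }\theta,a,b .
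\end{equation}

Each matrix $t_{i\omega}$ has bounded row and column sums. The same then holds for $T_\theta$, and Schur's test bounds $\|T_\theta\|$. Since $r_{i\omega}\ge\rho(\theta)/2$, every entry of $T_\theta$ is at most $Ch/\rho(\theta)$. The entries sum to at most $C/h$, and (i) follows.

At $\theta_d$ we have $s_i=0$, so configurations with $\ell_{i\omega}=0$ contribute only to the diagonal. The nonzero values of $\|\ell_{i\omega}(\theta_d)\|_1$ lie in a finite set determined by $(M,\lambda_0,z_0)$, and are therefore at least $1/C$. Repeating the derivation of \eqref{eq:entry} with only these configurations bounds each off-diagonal entry by $Ch$. There are $O(h^{-2})$ entries, which proves the first claim in (ii).

Finally, $V_i(\theta_d)=U_i$ on $H_i$ when $d_i=d$. By Assumption~\ref{a:hit}, the count in cell $(a,a)$ dominates a sum of independent Bernoulli variables with mean at least $nf_a/M^2$. If $f_a\ge h^2$, this mean is at least $c\sqrt n$ and $q_a\le2f_a$. Chernoff's inequality and a union bound complete the proof.
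\end{proof}

\subsection{Factorization and Approximate Inversion}

Let $\kappa(u)=\int e^{-\|x-\cdot\|}K(dx\mid u)\in\mathcal H$ and $\Lambda=f\kappa$, so that $(\K v)(u)=\langle v,\Lambda(u)\rangle$. Functions in the unit ball of $\mathcal H$ are bounded by one. Hence $\|\kappa\|\le1$, and both $f$ and $\Lambda$ are $M$-Lipschitz.

Identify sequences with step functions through the orthonormal system $h^{-1/2}\one_{I_a}$, and let $P_h$ be the projection onto step functions. The operator $\K_h=P_h\K$ has rows $h^{-1/2}\int_{I_a}\Lambda$, and $\|\K-\K_h\|_\F\le Ch$.

\begin{lemma}\label{lem:fac}
With probability at least $1-C/n$, $\ \sup_\theta\|\wh C_\theta-T_\theta\K_h\|_\F\le Ch$.
\end{lemma}

\begin{proof}
Condition on types and names, and work on the event of Lemma~\ref{lem:T}. The assignment of residuals to bins is determined by the position of $\theta$ relative to $O(n/h)$ hyperplanes in $\R^{p+2}$. So there are at most $n^C$ assignments. For each of them, $\wh C_\theta$ minus its conditional mean is a sum of $n$ independent centred operators, each of Hilbert--Schmidt norm at most $2/(n\sqrt h)$. The expected norm of the sum is at most $2/\sqrt{nh}$. The bounded differences inequality and a union bound give the uniform bound $C\{\log n/(nh)\}^{1/2}\le Ch$.

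It remains to compare the conditional mean with $T_\theta\K_h$. For $u,u'\in I_a$,
\[
f(u')\kappa(u)-\Lambda(u')=\{f(u')-f(u)\}\kappa(u)+\Lambda(u)-\Lambda(u')
\]
has norm at most $2Mh$. Integrating over $u'$ gives $\|q_a\kappa(u)-\int_{I_a}\Lambda\|\le Ch^2$. Row $b$ of the conditional mean is $(n\sqrt h)^{-1}\sum_i\kappa(U_i)\one\{V_i(\theta)\in I_b\}$. It therefore differs from row $b$ of $T_\theta\K_h$ by at most $Ch^{3/2}\sum_aT_\theta(b,a)\le Ch^{3/2}$. Summing squares over $O(1/h)$ rows proves the claim.
\end{proof}

From now on we work on the events of Lemmas~\ref{lem:T} and~\ref{lem:fac}.

\begin{lemma}\label{lem:inv}
If $d$ is well reported, then $\K_h=Q\wh C_{\theta_d}+R+E$ for operators with $\|Q\|\le C$, $\rank R\le C$ and $\|E\|_\F\le Ch$.
\end{lemma}

\begin{proof}
Form $T'$ from $T_{\theta_d}$ by adding one to each diagonal entry with $f_a<h^2$. The corresponding rows of $\K_h$ have norm at most $h^{3/2}$, so we still have $\|\wh C_{\theta_d}-T'\K_h\|_\F\le Ch$.

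Write $T'=\Pi+O$, where $\Pi$ is the diagonal part. By Lemma~\ref{lem:T}(ii), $\|\Pi x\|\ge c\|x\|$ and $\|O\|_\F\le C$. Split the singular value decomposition of $O$ at level $c/2$. This gives $O=O_1+O_2$ with $\|O_1\|\le c/2$ and $\rank O_2\le4\|O\|_\F^2/c^2$. Then $\Pi+O_1$ has a left inverse $Q$ of norm at most $2/c$, and $QT'=I+QO_2$. Take $R=-QO_2\K_h$ and $E=Q(T'\K_h-\wh C_{\theta_d})$.
\end{proof}

\subsection{Bounds on the Criterion}

\begin{lemma}\label{lem:S}
For every $\theta\in\Theta$ and every well-reported $d$,
\[
S(\theta)\le C/\rho(\theta),\qquad \mathcal N(h)\le C\{1+S(\theta_d)\},\qquad S(\theta)\le C\{1+\mathcal N(h)\}.
\]
\end{lemma}

\begin{proof}
We use one elementary fact three times. If $L=L_1+L_2$ and $\|LG\|\le1$, then
\begin{equation}\label{eq:elem}
\|LG\|_\F^2\le\rank L_1+\|L_2G\|_\F^2 .
\end{equation}
To see this, project $LG$ onto the range of $L_1$ and onto its orthogonal complement.

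For the first bound, put $G=(A_\theta+A_{\theta_d}+h^2I)^{-1/2}$. Then $S(\theta)\le\|\wh C_\theta G\|_\F^2$, and the operators $\wh C_\theta G$, $\wh C_{\theta_d}G$ and $hG$ all have norm at most one. By Lemmas~\ref{lem:fac} and~\ref{lem:inv},
\[
\wh C_\theta=T_\theta R+(T_\theta Q\wh C_{\theta_d}+E'),\qquad\|E'\|_\F\le Ch .
\]
Now \eqref{eq:elem} and Lemma~\ref{lem:T}(i) give $S(\theta)\le C+(\|T_\theta\|_\F\|Q\|+C)^2\le C/\rho(\theta)$.

For the second bound, put $G_0=(\K^*\K+h^2I)^{-1/2}$, so that $\mathcal N(h)=\|\K G_0\|_\F^2$. For every $\theta'$ we have $\|\wh C_{\theta'}v\|\le C\|\K v\|+Ch\|v\|$. Hence
\[
A_{\theta_d}+A_{\theta'}+h^2I\preceq C(\K^*\K+h^2I).
\]
Inverting this inequality gives $\|\wh C_{\theta_d}G_0\|_\F^2\le CS(\theta_d)$. By Lemma~\ref{lem:inv}, $\K=R+(Q\wh C_{\theta_d}+E'')$ with $\|E''\|_\F\le Ch$. Then \eqref{eq:elem} gives $\mathcal N(h)\le C+C\|\wh C_{\theta_d}G_0\|_\F^2$.

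For the third bound, split $\K=\K_1+\K_2$ at singular value $h$. Then $\rank\K_1\le2\mathcal N(h)$ and $\|\K_2\|_\F^2\le2h^2\mathcal N(h)$. Apply \eqref{eq:elem} to $L=\wh C_\theta$ with $L_1=T_\theta P_h\K_1$ and the operator $G$ above.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose a well-reported $d$. Lemma~\ref{lem:S} and $\rho\le3$ give
\[
\mathcal N(h)\le C\{1+S(\theta_d)\}\le C\{1+S(\wh\theta)\}\le C/\rho(\wh\theta).
\]
The error bound follows from \eqref{eq:rho}.

As $h\to0$, $\mathcal N(h)$ increases to $\rank\K$. Suppose that $\rank\K$ is finite while $\mathcal G$ is infinite-dimensional. Then some nonzero $g=\int\phi\,dK\in\mathcal G$ is orthogonal in $L^2(f)$ to $\int v\,dK$ for all $v\in\mathcal H$. The finite signed measure $\nu=\int g(u)f(u)K(\cdot\mid u)du$ then has zero convolution with $e^{-\|\cdot\|}$. This function has a strictly positive Fourier transform, so $\nu=0$. Hence $\int g^2f=\int\phi\,d\nu=0$, a contradiction.
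\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:z}]
Let $a(\theta)=c_2/(c_1+c_2)\in\R/\mathbb Z$, defined arbitrarily if $c_1+c_2=0$. We first show that a small $\|\ell_{i\omega}(\theta)\|_1$ forces $a(\theta)$ to be close to $(d_i-1)z_0$. If $\alpha_i>0$, both pivotal coordinates must nearly cancel. Then $(j_1,j_2)=(p_1,p_2)$, and $(c_1,c_2)$ is close to $\lambda_0(1-\alpha_i,\alpha_i)$. If $\alpha_i=0$, then $(c_1,c_2)$ is close to $(\lambda_0,0)$ or to $(0,\lambda_0)$. Both give $a(\theta)$ close to zero modulo one.

Suppose that degrees are recorded. Each degree class has at least $n/M^2$ members and satisfies the assumptions with a larger $M$. Running Algorithm 1 within class $d$ therefore gives $\wh a_d\to(d-1)z_0$ in $\R/\mathbb Z$. Choose integers $b_d$ with $\sum_db_d(d-1)=1$. The fractional part of $\sum_db_d\wh a_d$ is consistent for $z_0$.

Suppose that degrees are not recorded. By Lemma~\ref{lem:S}, with probability tending to one the set $\{\theta:S(\theta)\ge S(\wh\theta)^{1/2}\}$ contains $\theta_d$ for every $d\in\mathcal D$, and $\rho\le C\mathcal N(h)^{-1/2}$ on it. Its image under $a$ thus converges in Hausdorff distance to $(\mathcal D-1)z_0\subset\R/\mathbb Z$.

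Let $\wh z$ minimize the Hausdorff distance from this image to $(\mathcal D'-1)z$, over $z\in\R/\mathbb Z$ and $\mathcal D'\subset\{2,\dots,M\}$ with $\gcd(\mathcal D'-1)=1$. By compactness, it suffices to show that $(\mathcal D'-1)z=(\mathcal D-1)z_0$ implies $z=z_0$. The two sets generate the cyclic groups of $z$ and of $z_0$, respectively. Since $z_0$ is irrational, $z=\pm z_0$. The minus sign would make a positive integer multiple of $z_0$ vanish modulo one, which is impossible.
\end{proof}

\section{Proof of Theorem \ref{thm:conv}}

\noindent\emph{A common construction for (a) and (b).} Let $f$ be supported in $[-L,L]$, and let $\lambda\in[1/4,3/4]$. Let $g_1,\dots,g_R$ be bounded and orthonormal in $L^2(f)$, with the constants in their span. Put
\[
\Gamma(u,u')=\sum_{r\le R}g_r(u)g_r(u')f(u').
\]
Then $\int\Gamma(u,u')du'=1$ for $f$-almost every $u$. Also $\int g(u)f(u)\Gamma(u,u')du=g(u')f(u')$ for every $g$ in the span.

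Take $Z_j=0$ and $n$ independent components. Each consists of a respondent with type $U\sim f$, her three peers, and a stranger. The last four have no peers of their own. The peers' outcomes are independent of each other and of $U$, and are uniform on $[-14L,-13L]$, $[-3L/\lambda,3L/\lambda]$ and $[13L,14L]$. The middle peer is always the median. So $Y-U$ is uniform on $[-3L,3L]$, and the law of $(U,Y)$ does not involve $\lambda$. Given $U$, the event $|Y|\le2L$ has probability $2/3$. Given $Y=y$ with $|y|\le2L$, the type has density $f$.

The second name is always the top peer. Let $w_0=1/(24L)$. If $|Y|>2L$, the first name is the stranger, whose outcome is then uniform on $[-12L,12L]$. If $(U,Y)=(u,y)$ with $|y|\le2L$, the stranger's outcome has density
\begin{equation}\label{eq:str}
v\mapsto\frac{\nu(u,y,v)-\pi\lambda\Gamma(u,y-\lambda v)}{1-\pi},\qquad|v|\le12L .
\end{equation}
In this case an independent coin makes the first name the middle peer with probability $\pi$, and the stranger otherwise. The function $\nu$ will integrate to one in $v$ and will not depend on $\lambda$. Then \eqref{eq:str} integrates to one, because $\Gamma(u,y-\lambda v)$ vanishes for $|v|>12L$.

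Suppose that \eqref{eq:str} lies in $[w_0/2,2w_0]$. The joint density of the five types is then within a factor of two of a product density. With $X\sim K(\cdot\mid U)$, Assumptions~\ref{a:net}--\ref{a:hit} hold for a large $M$, with $\pi_i=2\pi/3$. For $|y|\le2L$ and $g$ in the span, the measure $\E\{g(U);W_1\in dv\mid Y=y\}$ has density
\[
\pi\lambda(gf)(y-\lambda v)+\int g(u)f(u)\nu(u,y,v)du-\pi\lambda(gf)(y-\lambda v).
\]
The first and last terms cancel. Therefore
\begin{equation}\label{eq:match}
\E\{g(U);(Y,W_1,W_2)\in\cdot\}\ \text{ does not depend on }\lambda .
\end{equation}

\medskip
\noindent\emph{Part (a).} Let the $g_r$ be a basis of $\mathcal G$, and take $\nu=w_0$. Since $\Gamma$ is bounded, \eqref{eq:str} lies in $[w_0/2,2w_0]$ for all $\lambda$ once $\pi>0$ is small. Applying \eqref{eq:match} to $g=\int\phi\,dK$ shows that the law of $(X,Y,W_1,W_2)$ does not depend on $\lambda$.

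\medskip
\noindent\emph{Part (b).} The rank is infinite because $\mathcal G$ contains $\cos(tu)$ for every $t$. Let the $g_r$ be the orthonormal polynomials for $f$ of degree less than $R=\lceil\log n\rceil$. These are normalized Gegenbauer polynomials. On $[-1,1]$, they and their derivatives are bounded by a fixed power of $R$. The same holds for $\Gamma$ and for its Lipschitz constant in $u'$.

Take $\pi=1/2$ and $\nu=w_0/2+\Gamma(u,y-v/2)/4$. Then \eqref{eq:str} equals
\[
w_0+\tfrac12\Gamma(u,y-v/2)-\lambda\Gamma(u,y-\lambda v).
\]
For large $C$, this lies in $[w_0/2,2w_0]$ whenever $|\lambda-1/2|\le(\log n)^{-C}$.

Let $\phi_0$ be the standard normal density, and expand $\phi_0(x-u)=\sum_r\phi_0^{(r)}(x)(-u)^r/r!$. By \eqref{eq:match}, the terms with $r<R$ contribute equally to the two data laws. Since $|U|\le1$ and $\|\phi_0^{(r)}\|_1\le\sqrt{r!}$, the total variation distance for one respondent is at most $\sum_{r\ge R}(r!)^{-1/2}=o(1/n)$. Summing over respondents proves (b).

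\medskip
\noindent\emph{Part (c).} Give each respondent $d$ peers of her own, who have no peers and have i.i.d.\ uniform outcomes. Delete the $d-m$ unnamed peers, and add $\lambda/d$ times the sum of their outcomes to $\varepsilon_i$. The data are unchanged. They now follow the LIM model with degree $m$ and coefficient $\lambda m/d$. The new errors are i.i.d., bounded, independent of the regressors and of the named outcomes, and have a Lipschitz density. \qed

\section{Proofs of Proposition \ref{prop:id} and the Upper Bound in Theorem \ref{thm:rate}}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
Let $Y(v)$ be the respondent's outcome when $W_1$ is set to $v$ and everything else is held fixed. By independence, $\mu_r(v)=\E Y(v)^r/r$. The function $Y(\cdot)$ is piecewise linear and $1$-Lipschitz. Its slope is $\lambda_0$ if the first name is true and exactly $k-1$ other peers lie below $v$, and zero otherwise. Outside the countably many atoms of $F$, this event has probability $w(v)$. It is independent of $U$, and on it $Y(v)=\lambda_0v+U$. Fubini's theorem gives \eqref{eq:id}.
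\end{proof}

Now let Assumption~\ref{a:tree} hold. Since $|Y(v)|\le|Y|+|W_1|+|v|$, we have $\E Y(v)^4\le C$ on $[-3,3]$. The functions $\mu_r$ are bounded and Lipschitz there. Define
\[
J_{rj}(t)=\int\psi_j\Big(\frac{v-t}\tau\Big)\mu_r'(v)dv,\qquad\Delta=J_{10}J_{12}-J_{11}^2 .
\]
By \eqref{eq:id}, $J_{2j}=(\lambda_0t+\E U)J_{1j}+\lambda_0\tau J_{1,j+1}$ for $j=0,1$. Hence, for every $t$,
\begin{equation}\label{eq:ratio}
J_{10}J_{21}-J_{11}J_{20}=\lambda_0\tau\Delta .
\end{equation}

\noindent\emph{Signal.} The binomial term in $w$ integrates to $1/N$ as $F(v)$ runs over $[0,1]$. So $\int_{-2}^2w\le M/d$, and
\begin{equation}\label{eq:sum}
\sum_t|J_{rj}(t)|\le C/d .
\end{equation}
Let $t_*$ be a grid point within $\tau$ of $q$. For $|v-t_*|\le\tau$ we have $F(v)\in[1/M,1-1/M]$ and $|k-1-(N-1)F(v)|\le C\sqrt N$. It follows that $w(v)\ge c/\sqrt d$, by Stirling's formula for large $N$ and by positivity for bounded $N$. Writing $x=(v-t_*)/\tau$ and $x'=(v'-t_*)/\tau$, we obtain
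\[
\Delta(t_*)=\frac{\lambda_0^2}2\iint(x-x')^2\psi_0(x)\psi_0(x')w(v)w(v')\,dv\,dv'\ge\frac{c_*}{d^2}.
\]

\noindent\emph{Noise.} For $|v|\le2$, let $e(v)=|W_{i(v),1}-v|$, or $e(v)=5$ if $i(v)$ does not exist. Then $\PP\{e(v)\ge s\}\le e^{-ns/M}$. Condition on $W_{11},\dots,W_{n1}$. After integration by parts, the conditional bias of $\wh J_{rj}(t)$ is at most $C\tau^{-1}\int_{t-\tau}^{t+\tau}e(v)dv$. The mean square of this bound is $O(n^{-2})$. The conditional variance is at most
\[
C\tau^{-2}\iint_{[t-\tau,t+\tau]^2}\one\{i(v)=i(v')\}\,dv\,dv' .
\]
If $i(v)=i(v')$, then $\max\{e(v),e(v')\}\ge|v-v'|/2$. Taking expectations gives
\begin{equation}\label{eq:noise}
\E\{\wh J_{rj}(t)-J_{rj}(t)\}^2\le C/(n\tau).
\end{equation}

\noindent\emph{Selection of the window.} Fix a small constant $\eta>0$. Let $\mathcal E$ be the event that all the errors $|\wh J_{rj}(t)-J_{rj}(t)|$ are at most $\eta/d$. There are $O(1/\tau)$ grid points, so Chebyshev's inequality gives $\PP(\mathcal E^c)\le Cd^3/n$.

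On $\mathcal E$, both $\wh\Delta(\wh t)$ and $\Delta(\wh t)$ are at least $c_*/(2d^2)$. Since $\Delta\le J_{10}^2$, \eqref{eq:sum} shows that $\wh t$ then lies in a nonrandom set $\mathcal T$ of at most $C$ grid points. By \eqref{eq:ratio} and \eqref{eq:sum}, on $\mathcal E$,
\[
|\widetilde\lambda-\lambda_0|\le\frac{Cd}\tau\max_{t\in\mathcal T,\,r,\,j}|\wh J_{rj}(t)-J_{rj}(t)| .
\]
With \eqref{eq:noise}, this gives $\E(\widetilde\lambda-\lambda_0)^2\le Cd^2/(n\tau^3)+Cd^3/n\le Cd^{7/2}/n$. The risk is also at most $4$. \qed

\section{Proof of the Lower Bound in Theorem \ref{thm:rate}}

We construct two equilibria that have the same outcome law and the same product of the peer coefficient and the probability of a true name.

Let $N$ be the odd member of $\{d,d+1\}$, and put $k=(N+1)/2$ and $z_0=1/2$. For $0<\delta\le1/8$, put $\lambda_a=1/8$, $\lambda_b=1/8+\delta$ and $\sigma=\lambda_a+\lambda_b$. Let $\xi$ have the standard logistic density $\varphi$. We use the bounds $|\varphi^{(j)}|\le C_j\varphi$ and $\varphi(y-x)\le e^{|x|}\varphi(y)$.

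\medskip
\noindent\emph{Step 1: a common outcome law.} We need a symmetric law $F$ such that
\begin{equation}\label{eq:rde}
\lambda_aD+\lambda_bD'+\xi\sim F,
\end{equation}
where $D$, $D'$ and $\xi$ are independent, and $D$ and $D'$ are each the median of $N$ draws from $F$.

Iterate \eqref{eq:rde} from zero on a $2N$-ary tree carrying independent copies of $\xi$. At the root, iterates $r$ and $r+1$ differ by at most $\sigma^r$ times the largest $|\xi|$ at depth $r$. These bounds have summable expectations, so the iterates converge almost surely. The law $F$ of the limit is symmetric and solves \eqref{eq:rde}.

For $s\le1/2$ we have $\PP\{\mathrm{Bin}(N,s)>N/2\}\le s$. So the absolute value of a median of symmetric draws is stochastically smaller than that of a single draw. By Jensen's inequality, the moments $\zeta_r=\E e^{3|Y^{(r)}|/4}$ of the iterates satisfy $\zeta_{r+1}\le\zeta_r^\sigma\,\E e^{3|\xi|/4}$. Therefore
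\[
\E e^{3|D|/4}\le\int e^{3|y|/4}dF(y)\le C
\]
uniformly in $N$ and $\delta$. By \eqref{eq:rde}, the density $F'$ lies between $c\varphi$ and $C\varphi$ and is $C$-Lipschitz.

\medskip
\noindent\emph{Step 2: the median.} Let $\Sigma$ be the sum of the signs of the $N$ draws, and put $A=\Sigma/\{2NF'(0)\}$. We need the following moment form of the representation of \citet{Bahadur}:
\begin{equation}\label{eq:bah}
\|D\|_s\le C_sN^{-1/2}\quad(s<\infty),\qquad\|D-A\|_4\le CN^{-3/4}.
\end{equation}
Hoeffding's inequality gives $\PP\{|F(D)-1/2|>t\}\le2e^{-2Nt^2}$. Together with the lower bound on $F'$ over $[-1,1]$ and the exponential moment of $D$, this proves the first claim.

For the second, condition on $\Sigma=2j-1>0$; the negative case is symmetric. Then $2F(D)-1$ has the $\mathrm{Beta}(j,k)$ law. Its mean is $j/(j+k)=\Sigma/N+O(j^2/N^2+1/N)$, and its fourth central moment is at most $Cj^2/N^4$. Since $\|\Sigma\|_8\le C\sqrt N$, we get $\|2F(D)-1-\Sigma/N\|_4\le CN^{-3/4}$. Finally, $|F(D)-1/2-F'(0)D|\le CD^2$, and \eqref{eq:bah} follows.

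\medskip
\noindent\emph{Step 3: the two models.} For $\lambda\in[\lambda_a,\lambda_b]$, let $P_\lambda$ be the law of the data when $Y=\lambda D+U$ and $U=(\sigma-\lambda)D'+\xi$. Each name is true, independently, with probability $\pi_\lambda=1/(16\lambda)\in[1/4,1/2]$. By Step 1, both endpoints belong to $\mathcal P_d$ if $M$ is large. Under every $P_\lambda$, the vector $W=(W_1,\dots,W_m)$ has law $F^{\otimes m}$.

Put $G_\lambda(y,x)=\E\varphi\{y-\lambda x-(\sigma-\lambda)D'\}$. For a symmetric statistic $g$ of the $N$ peer outcomes, let $[g]_r$ be its degenerate kernel of order $r$ in the decomposition of \citet{Hoeffding}. The identity $\operatorname{Var}g=\sum_{r\ge1}\binom Nr\|[g]_r\|_2^2$ gives
\begin{equation}\label{eq:hoef}
\|[g]_r\|_2\le CN^{-r/2}\|g\|_2,\qquad1\le r\le m .
\end{equation}
The conditional density of $Y$ given $W$ is
\[
p_\lambda(y\mid W)=\E G_\lambda(y,D)+\sum_{\varnothing\ne\mathcal S\subset\{1,\dots,m\}}\pi_\lambda^{|\mathcal S|}\,[G_\lambda(y,D)]_{|\mathcal S|}(W_{\mathcal S}).
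\]
At both endpoints the first term equals $F'(y)$. All names are false with probability at least $2^{-m}$, so $p_{\lambda_a}(y\mid W)\ge c\varphi(y)$.

\medskip
\noindent\emph{Step 4: their distance.} We claim that
\begin{equation}\label{eq:claim}
\big\|\partial_\lambda\{\pi_\lambda^r[G_\lambda(y,D)]_r\}\big\|_2\le C\varphi(y)N^{-7/4},\qquad1\le r\le m .
\end{equation}
Taylor's formula gives $G_\lambda(y,x)=a_0+a_1x+a_2x^2+b(x)$, where
\[
|a_j|+|\partial_\lambda a_j|\le C\varphi(y),\qquad|b(x)|+|\partial_\lambda b(x)|\le C\varphi(y)|x|^3(1+|x|)e^{|x|/4}.
\]
We treat the three nonconstant terms using \eqref{eq:bah} and \eqref{eq:hoef}.

\emph{The remainder.} By H\"older's inequality, $b(D)$ and $\partial_\lambda b(D)$ have $L^2$ norm at most $C\varphi(y)N^{-3/2}$. Their kernels have norm at most $C\varphi(y)N^{-2}$.

\emph{The quadratic term.} For $r\ge2$, $\|[D^2]_r\|_2\le CN^{-2}$. The signs are centred and have square one, so $[A^2]_1=0$. Hence
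\[
\|[D^2]_1\|_2\le CN^{-1/2}\|D-A\|_4\|D+A\|_4\le CN^{-7/4}.
\]

\emph{The linear term.} For $r\ge2$, $[D]_r=[D-A]_r$ has norm at most $CN^{-7/4}$. For $r=1$ we have only $\|[D]_1\|_2\le C/N$. However, the choice of $\pi_\lambda$ gives
\[
\pi_\lambda a_1=-\tfrac1{16}\E\varphi'\{y-(\sigma-\lambda)D'\}.
\]
Because $\E D'=0$, the derivative of this expression in $\lambda$ is at most $C\varphi(y)/N$ in absolute value. This proves \eqref{eq:claim}.

Integrating \eqref{eq:claim} over $\lambda$ yields
\[
\chi^2(P_{\lambda_b},P_{\lambda_a})\le\int\frac{\|p_{\lambda_b}(y\mid\cdot)-p_{\lambda_a}(y\mid\cdot)\|_2^2}{c\varphi(y)}\,dy\le C\delta^2N^{-7/2}.
\]
Take $\delta=c\min(1,N^{7/4}/\sqrt n)$ with $c$ small. The laws of the $n$ observations are then within total variation distance $1/2$. For any estimator, the event that it lies closer to $\lambda_b$ than to $\lambda_a$ defines a test. So under one of the two laws, its error is at least $\delta/2$ with probability at least $1/4$. The minimax risk is therefore at least $\delta^2/16$. \qed

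\end{document}
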